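# A Short Proof of the Calibration Theorem for Sampling-Based Adaptive Active Learning (SALE)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A costly log-posterior can be replaced by a Gaussian-process (GP) surrogate trained at sequentially chosen inputs. The main calibration theorem for SALE (Li, 2026, Theorem 14) bounds the expected total-variation error of the resulting expected posterior when greedy posterior-weighted uncertainty reduction (UR) is interleaved with arbitrary other queries. We give a short, self-contained proof of the whole theorem, including its noiseless refinements. The proof weights the GP variance by the true posterior, so that it decreases along every run, and derives one linear recursion that covers both kernel classes and every noise level. Two applications of Jensen's inequality then turn variance into posterior error. Gaussian supremum bounds, truncation, optional sampling, and Gaussian integration by parts are not needed. The argument also removes the additive tolerance from the original finite-budget bound.

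## 1 Introduction

When every evaluation of a log-unnormalised posterior $f$ is costly, inference is often based on a Gaussian process (GP) fitted to a few values of $f$. Posterior-weighted uncertainty reduction (UR) chooses these values so as to reduce GP variance where posterior mass is believed to lie. Such designs are awkward to analyse because each response changes the weights used to choose the next query.

Li (2026) obtains convergence rates for a design of this kind within sampling-based adaptive active learning (SALE). The weighting law is the expected posterior (EP) $\bar\pi_t$, and UR steps may alternate with other queries, such as those of Bayesian optimisation. Theorem 14 of that paper bounds the expected total-variation (TV) distance between $\bar\pi_T$ and the true posterior $\pi$ in terms of the budget $T$ and the number of UR steps.

Much of its proof is spent controlling the moving weights. The densities of all the laws $\bar\pi_t$ are bounded on a high-probability event, and a truncated supermartingale is then followed through a nonlinear drift inequality. We avoid this by weighting the variance with $\pi$. The algorithm does not know $\pi$, but the analysis may use it, and it does not move.

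### 1.1 Contributions

The proof has three steps.

1. We bound the expected Kullback–Leibler (KL) loss of the EP by twice the EP-weighted variance, using Jensen's inequality and the moment-generating function of a scalar Gaussian.

2. We bound the gain of a UR step by projecting onto the leading prior eigenfunctions. The remainder is the integral of a deterministic function against $\bar\pi_t$, so only the prior mean of the posterior density has to be controlled.

3. We deduce a linear recursion for the expected $\pi$-weighted variance after $n$ UR steps. All four rates follow by tuning its parameters.

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 states three lemmas and the theorem, and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Problem Setup and Theoretical Framework

Let $\Omega\subset\mathbb R^d$ be a compact convex set of volume $|\Omega|>0$. For a measure $\eta$ on $\Omega$, write $\eta(h)=\int h\,d\eta$. We use $\mathrm{TV}(\eta,\eta')=\sup_E|\eta(E)-\eta'(E)|$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$.

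### 2.1 GP Surrogate and Sequential Design

The algorithm starts from a finite, possibly empty, data set $\mathcal D_0$. At iteration $t=0,1,\dots$, it decides whether to take a UR step and chooses a query $\theta_{t+1}\in\Omega$. Adding this query and its response to $\mathcal D_t$ gives $\mathcal D_{t+1}$. Let $N_T$ count the UR steps among iterations $0,\dots,T-1$.

Let $\xi$ collect the initial input locations and all randomness used by the algorithm. Put $\mathcal F_t=\sigma(\xi,\mathcal D_t)$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

### 2.2 Standing GP Assumptions

**Assumption 1.**

- (A1) $f\sim\mathcal{GP}(0,\kappa)$ has continuous paths, $\kappa$ is continuous, and $B:=\max_\theta\kappa(\theta,\theta)>0$.
- (A2) Each response is the value of $f$ at the input plus $\mathcal N(0,\varsigma^2)$ noise, where $\varsigma^2\ge0$. The noise variables, $f$, and $\xi$ are mutually independent.
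- (A3) The query $\theta_{t+1}$ and the event that iteration $t$ is a UR step are $\mathcal F_t$-measurable.

These conditions hold in the setting of Li (2026, Theorem 14). The differentiability, entropy, and unique-maximiser conditions imposed there will not be used.

Given $\xi$, each query is a function of earlier responses. Conditioning on one response at a time therefore shows that $f\mid\mathcal F_t\sim\mathcal{GP}(\mu_t,\kappa_t)$, the usual GP posterior, which depends on $\mathcal D_t$ alone. With $\sigma_t^2(\theta)=\kappa_t(\theta,\theta)$,

$$
\kappa_{t+1}(u,v)=\kappa_t(u,v)-\frac{\kappa_t(u,\theta_{t+1})\,\kappa_t(v,\theta_{t+1})}{\sigma_t^2(\theta_{t+1})+\varsigma^2}. \tag{1}
$$

If the denominator vanishes, so does the numerator, and we set $0/0=0$ throughout. The same update leads from $\kappa$ to $\kappa_0$. Hence $\kappa-\kappa_t$ is positive semidefinite and $\sigma_{t+1}^2\le\sigma_t^2\le B$.

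Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator with kernel $\kappa$ on $L^2(\Omega,d\theta)$, with orthonormal eigenfunctions $\phi_j$. By Mercer's theorem, the $\phi_j$ are continuous and $\sum_j\lambda_j=\int\kappa(\theta,\theta)\,d\theta$.

**Assumption 2.** For some $A_0<\infty$, one of the following holds for all $j$:

- (i) $\lambda_j\le A_0\,j^{-(1+2\nu/d)}$, where $\nu>0$;
- (ii) $\lambda_j\le A_0\exp(-a_0j^{1/d})$, where $a_0>0$.

Li's theorem assumes (i) for a Matérn-$\nu$ kernel and (ii) for a squared-exponential kernel. We need no further property of these kernels.

### 2.3 Posterior Laws Induced by the Surrogate

**Definition 3.** The true posterior $\pi$ and the EP $\bar\pi_t$ have Lebesgue densities

$$
p(\theta)=e^{f(\theta)}/Z,\qquad \bar p_t(\theta)=\mathbb E_t\,p(\theta),\qquad\text{where } Z=\int_\Omega e^{f(u)}\,du .
$$

By Fubini's theorem, every bounded function $h$ that is determined by $\mathcal F_t$ satisfies

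$$
\mathbb E_t\,\pi(h)=\bar\pi_t(h). \tag{2}
$$

## 3 Related Work

This section identifies the closest results and the sources of the devices used below.

### 3.1 Posterior-Focused Uncertainty Reduction

Reiser et al. (2025) and Roberts et al. (2026) study the EP as an estimator. Bect et al. (2019) prove consistency of stepwise UR designs through supermartingale arguments.

Qing et al. (2026) measure GP prediction error under the Boltzmann law induced by the unknown function, which here is $\pi$. They remove its normalising constant by Jensen's inequality and Gaussian moment formulae, as we do in Lemma 6. Their design restricts queries to points of at least average variance, and their bounds are expressed through information gain. They do not treat the rule considered here.

### 3.2 Greedy Trace Reduction

With fixed weights and no noise, the ideal UR rule is the greedy trace-reduction rule for Nyström approximation; see Fornace and Lindsey (2024). Averaging the gain over pivots drawn in proportion to the variance gives $\operatorname{tr}(C^2)/\operatorname{tr}(C)$ for a residual covariance $C$. This calculation underlies the analysis of randomly pivoted Cholesky by Chen et al. (2022). It also appears in Li (2026) and in Lemma 6. Solving the resulting type of recursion with polynomial weights is standard in stochastic approximation (Chung, 1954; Lacoste-Julien et al., 2012).

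### 3.3 Information Bounds for Gibbs Measures

Russo and Zou (2020) bound selection bias by mutual information, allowing unequal variances. Chu and Raginsky (2026, Lemma 7) use such a bound for Gibbs averages. Aminian et al. (2021) identify the bias of a Gibbs selection rule with a symmetrised KL information, and use this to tighten bias bounds. Lemma 5 adapts this pairing of two opposite inequalities to the EP.

### 3.4 Position of the Present Proof

The only earlier proof of the theorem known to us is that of Li (2026, Appendix B.4). From it we retain the use of weighted variance as an intermediary, the one-step identity, the split into leading and trailing spectral parts, and the handling of the UR count. Everything retained is proved again below. The replacements are as follows.

| Task | Li (2026) | This paper |
|---|---|---|
| Variance to TV | Gaussian integration by parts on partitions, then a limit | Jensen's inequality twice |
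| Control of weights | Dudley, Borell–TIS, and Doob inequalities; truncation events | One Gaussian moment |
| Spectral input | Approximation numbers of embeddings; min–max principle | One orthogonal projection |
| Non-UR steps | Interlaced filtration; optional sampling | Pathwise monotonicity |
| Rates | Four nonlinear drifts; convexity checks | One linear recursion |

## 4 Methods and Theory

**Definition 4** (Li, 2026). The EP-weighted variance and the one-step gain at $\theta$ are

$$
V_t=\bar\pi_t(\sigma_t^2),\qquad
\Delta_t(\theta)=\int_\Omega\frac{\kappa_t(u,\theta)^2}{\sigma_t^2(\theta)+\varsigma^2}\,\bar\pi_t(du).
$$

A design follows the *ideal UR rule* if $\Delta_t(\theta_{t+1})=\Delta_t^\star:=\sup_\theta\Delta_t(\theta)$ at every UR step. Its other queries are subject only to (A3).

### 4.1 From Weighted Variance to Posterior Error

**Lemma 5.** *Under Assumption 1, $\mathbb E_t\,\mathrm{KL}(\pi\|\bar\pi_t)\le2V_t$. Consequently,*

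$$
\mathbb E\,\mathrm{TV}(\bar\pi_t,\pi)\le(\mathbb EV_t)^{1/2}. \tag{3}
$$

The proof is in Appendix A.2. It remains to bound $\mathbb EV_T$.

### 4.2 The Gain of One UR Step

For real $m\ge0$ and continuous $g$, define

$$
R_mg=g-\sum_{j\le m}\phi_j\int_\Omega g\phi_j\,d\theta,\qquad
\rho_m(\theta)=\operatorname{Var}\{(R_mf)(\theta)\},\qquad
\tau_m=\sum_{j>m}\lambda_j .
$$

The variance is taken under the prior, so $\rho_m$ is deterministic. Put $A=e^{2B}/|\Omega|$.

**Lemma 6.** *Under Assumption 1, for all $m\ge0$ and $t\ge0$,*

$$
\mathbb E\,\pi(\rho_m)\le A\tau_m, \tag{4}
$$

$$
V_t\le\bar\pi_t(\rho_m)+\{m\,(V_t+\varsigma^2)\,\Delta_t^\star\}^{1/2}. \tag{5}
$$

The proof is in Appendix A.3. By (5), either most of the weighted variance is accounted for by the prior spectral tail, or some query has a large gain.

### 4.3 EP-Weighted Calibration

Consider the variance weighted by the true posterior,

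$$
U_t:=\pi(\sigma_t^2).
$$

Along every run, $B\ge U_0\ge U_1\ge\cdots\ge0$. Moreover, $\mathbb E_tU_t=V_t$ by (2).

Let $S_n$ be the iteration at which the $n$th UR step is taken, with $S_n=\infty$ if there is no such step. Define

$$
u_0=B,\qquad u_n=\mathbb E[U_{S_n+1};\,S_n<\infty]\quad(n\ge1),\qquad
\psi(L)=\inf_{0\le m\le L}\Big(2A\tau_m+\frac{m\varsigma^2}{L}\Big).
$$

**Lemma 7.** *Under Assumption 1 and the ideal UR rule, for all integers $n,T\ge1$ and every real $L\ge1$,*

$$
u_n\le\Big(1-\frac1L\Big)u_{n-1}+\frac{\psi(L)}{L}, \tag{6}
$$

$$
\mathbb EV_T\le u_n+B\,\mathbb P(N_T<n). \tag{7}
$$

The proof is in Appendix A.4. Solving (6), which is done in Appendix A.5, gives the calibration theorem.

**Theorem 8.** *Suppose that Assumptions 1 and 2 hold and that the design follows the ideal UR rule. Define*

$$
\mathscr O^+(T)=\begin{cases}(T+1)^{-\nu/(2\nu+d)},&\text{in case (i)},\\ \{1+\log(T+1)\}^{d/2}(T+1)^{-1/2},&\text{in case (ii)},\end{cases}
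$$

$$
\mathscr O_c^0(T)=\begin{cases}(T+1)^{-\nu/d},&\text{in case (i)},\\ \exp\{-c(T+1)^{1/(d+1)}\},&\text{in case (ii)}.\end{cases}
$$

*(a) For every $q\in(0,1]$ there are constants $C_q<\infty$ and $c_q>0$ such that, for all $T\ge1$,*

$$
\mathbb E\,\mathrm{TV}(\bar\pi_T,\pi)\le C_q\,\mathscr O^+(T)+\{B\,\mathbb P(N_T<qT)\}^{1/2}. \tag{8}
$$

*If $\varsigma^2=0$, this also holds with $\mathscr O^0_{c_q}$ in place of $\mathscr O^+$.*

*(b) Suppose further that $\liminf_{T\to\infty}N_T/T>0$ almost surely. For every $\delta\in(0,1)$ there are $C_\delta,T_\delta<\infty$ and $c_\delta>0$ such that, for all $T\ge T_\delta$,*

$$
\mathbb E\,\mathrm{TV}(\bar\pi_T,\pi)\le C_\delta\,\mathscr O^+(T)+\delta. \tag{9}
$$

*If $\varsigma^2=0$, this also holds with $\mathscr O^0_{c_\delta}$ in place of $\mathscr O^+$.*

*Both parts remain valid conditionally on $\mathcal D_0$, with constants that may depend on $\mathcal D_0$.*

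**Remark 9.** Theorem 8 contains Theorem 14 of Li (2026). Part (b) is its second assertion. Part (a) strengthens its first assertion, which has an extra term $+\delta$ and constants depending on $\delta$. In particular, when every step is a UR step, (8) bounds the expected TV error by a constant multiple of the stated rate, with no remainder. The intermediate bound (3) is weaker than Li's Proposition 13 by a factor $\sqrt2$, which affects only the unspecified constants of the theorem.

## 5 Conclusion

The calibration rates for ideal EP-weighted UR follow from one linear recursion. Two facts make the moving weights harmless: each $\bar\pi_t$ is a conditional mean of the same law $\pi$, and the spectral remainder is linear in that law. We have not revisited the separate results of Li (2026) on annealed optimisation and on the implemented UR score (Theorems 10 and 17 there).

## Appendix A. Proofs

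### A.1 Notation and Useful Results

We use Pinsker's inequality in the form $\mathrm{TV}^2\le\mathrm{KL}/2$. The symbol $\lesssim$ hides a constant depending only on $d$, $A$, $B$, $\varsigma^2$, and the constants in Assumption 2. When $t$ is fixed, write $G=f-\mu_t$.

Let $\bar f=|\Omega|^{-1}\int_\Omega f\,d\theta$. Jensen's inequality gives $Z\ge|\Omega|e^{\bar f}$, so

$$
p(\theta)\le|\Omega|^{-1}\exp\{f(\theta)-\bar f\},\qquad \log|\Omega|+\bar f\le\log Z\le Z. \tag{10}
$$

Given $\mathcal F_t$, the pair $(f(\theta),\bar f)$ is Gaussian, with means and variances bounded uniformly in $\theta$. Thus (10) shows that $\sup_\theta\bar p_t(\theta)$, $\mathbb E_t\,\pi(|G|)$, and $\mathbb E_t|\log Z|$ are finite.

### A.2 Proof of Lemma 5

Condition on $\mathcal F_t$ and, given $f$, draw an auxiliary point $\Theta\sim\pi$. In this proof, $\mathbb E_t$ also averages over $\Theta$. Put

$$
\ell=\log\frac{p(\Theta)}{\bar p_t(\Theta)},\qquad K=\mathbb E_t\,\ell=\mathbb E_t\,\mathrm{KL}(\pi\|\bar\pi_t),\qquad M=\mathbb E_t\,G(\Theta).
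$$

By (2), $\mathbb E_t\,\sigma_t^2(\Theta)=V_t$.

Jensen's inequality gives $\log\bar p_t(\theta)\ge\mathbb E_t\log p(\theta)=\mu_t(\theta)-\mathbb E_t\log Z$ for every $\theta$. Hence $\ell\le G(\Theta)-\log Z+\mathbb E_t\log Z$, and taking expectations yields

$$
0\le K\le M<\infty.
$$

Next, $G(\theta)\sim\mathcal N(0,\sigma_t^2(\theta))$ for each fixed $\theta$, so

$$
\mathbb E_t\exp\{2G(\Theta)-2\sigma_t^2(\Theta)-\ell\}
=\int_\Omega\bar p_t(\theta)\,\mathbb E_t\,e^{2G(\theta)-2\sigma_t^2(\theta)}\,d\theta=1 .
$$

A second use of Jensen's inequality gives $2M-2V_t-K\le0$. Therefore $2K\le2M\le2V_t+K$, that is, $K\le2V_t$. Finally, by Pinsker's inequality,

$$
\{\mathbb E\,\mathrm{TV}(\bar\pi_t,\pi)\}^2\le\tfrac12\,\mathbb E\,\mathrm{KL}(\pi\|\bar\pi_t)\le\mathbb EV_t. \qquad\blacksquare
$$

### A.3 Proof of Lemma 6

Under the prior, $f(\theta)-\bar f$ is a centred Gaussian with variance at most $4B$. Hence (10) gives $\mathbb E\,p(\theta)\le A$. Also,

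$$
\int\rho_m\,d\theta=\mathbb E\int f^2\,d\theta-\sum_{j\le m}\mathbb E\Big(\int f\phi_j\,d\theta\Big)^2=\sum_j\lambda_j-\sum_{j\le m}\lambda_j=\tau_m .
$$

Since $\rho_m$ is deterministic and nonnegative, (4) follows.

For (5), condition on $\mathcal F_t$ and work in $L^2(\bar\pi_t)$. Let $e_1,\dots,e_r$, with $r\le m$, be an orthonormal basis there of $\operatorname{span}\{\phi_j:j\le m\}$. The function $G-R_mG$ lies in this span, so the distance from $G$ to the span is at most $\|R_mG\|$. By Pythagoras' theorem,

$$
\|G\|^2\le\|R_mG\|^2+\sum_{i=1}^r\langle G,e_i\rangle^2 .
$$

Apply $\mathbb E_t$. The left side becomes $V_t$, and we bound the two terms on the right in turn.

For each $\theta$, the map $g\mapsto(R_mg)(\theta)$ is integration against a fixed finite signed measure. As $\kappa-\kappa_t$ is positive semidefinite, $\mathbb E_t\{(R_mG)(\theta)^2\}\le\rho_m(\theta)$. Thus $\mathbb E_t\|R_mG\|^2\le\bar\pi_t(\rho_m)$.

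The kernel $\sum_ie_i(u)e_i(v)$ has norm $\sqrt r$ in $L^2(\bar\pi_t\otimes\bar\pi_t)$. The Cauchy–Schwarz inequality therefore gives

$$
\mathbb E_t\sum_{i}\langle G,e_i\rangle^2=\iint\kappa_t(u,v)\sum_ie_i(u)e_i(v)\,\bar\pi_t(du)\,\bar\pi_t(dv)
\le\Big(m\iint\kappa_t^2\,d\bar\pi_t\,d\bar\pi_t\Big)^{1/2}.
$$

By the definition of $\Delta_t$,

$$
\iint\kappa_t^2\,d\bar\pi_t\,d\bar\pi_t=\int\{\sigma_t^2(v)+\varsigma^2\}\,\Delta_t(v)\,\bar\pi_t(dv)\le(V_t+\varsigma^2)\,\Delta_t^\star .
$$

This proves (5). $\blacksquare$

### A.4 Proof of Lemma 7

Fix $0\le m\le L$ and put $Y=2\pi(\rho_m)+m\varsigma^2/L$. This variable is nonnegative and does not depend on $t$. By (5), the inequality $2\sqrt{xy}\le Lx+y/L$, and (2),

$$
2V_t\le2\bar\pi_t(\rho_m)+L\Delta_t^\star+\frac mL(V_t+\varsigma^2)\le V_t+L\Delta_t^\star+\mathbb E_tY .
$$

Hence $\Delta_t^\star\ge(V_t-\mathbb E_tY)/L$.

By (1) and (A3), the function $\sigma_{t+1}^2$ is determined by $\mathcal F_t$. So (1) and (2) give $\mathbb E_tU_{t+1}=\bar\pi_t(\sigma_{t+1}^2)=V_t-\Delta_t(\theta_{t+1})$. On the event $\{S_n=t\}\in\mathcal F_t$, the query follows the ideal rule, and therefore

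$$
\mathbb E_tU_{t+1}=V_t-\Delta_t^\star\le\mathbb E_t\Big[\Big(1-\frac1L\Big)U_t+\frac YL\Big].
$$

Integrate over this event and sum over $t\ge0$. The events are disjoint, so

$$
u_n\le\Big(1-\frac1L\Big)\,\mathbb E[U_{S_n};\,S_n<\infty]+\frac{\mathbb EY}{L}.
$$

The first expectation on the right is at most $u_{n-1}$. For $n=1$, this holds because $U_t\le B$. For $n\ge2$, it holds because $S_n\ge S_{n-1}+1$ and $U_t$ is nonnegative and nonincreasing. By (4), $\mathbb EY\le2A\tau_m+m\varsigma^2/L$. Taking the infimum over $m$ proves (6).

If $N_T\ge n$, then $S_n+1\le T$ and so $U_T\le U_{S_n+1}$. Otherwise we use $U_T\le B$. Since $\mathbb EV_T=\mathbb EU_T$, this proves (7). $\blacksquare$

### A.5 Proof of Theorem 8

**Bounding $\psi$.** In case (i), comparison with an integral gives $\tau_m\lesssim m^{-2\nu/d}$ for $m\ge1$. In case (ii), with $b=a_0/2$,

$$
\tau_m\le A_0e^{-bm^{1/d}}\sum_{j\ge1}e^{-bj^{1/d}}\lesssim e^{-bm^{1/d}}.
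$$

Substituting the following values of $m$ bounds $\psi(L)$ for all $L\ge1$.

| Case | $m$ | $\psi(L)\lesssim$ |
|---|---|---|
| (i), $\varsigma^2\ge0$ | $L^{d/(2\nu+d)}$ | $L^{-2\nu/(2\nu+d)}$ |
| (ii), $\varsigma^2\ge0$ | $(b^{-1}\log L)^d$ | $L^{-1}(1+\log L)^d$ |
| (i), $\varsigma^2=0$ | $L$ | $L^{-2\nu/d}$ |
| (ii), $\varsigma^2=0$ | $L$ | $\exp(-bL^{1/d})$ |

In the second row, $m\le L$ holds for all large $L$. The remaining bounded range of $L$ is covered by $\psi\le2A\tau_0$.

**Solving the recursion.** The first three rows have the form $\psi(L)\lesssim L^{-\alpha}(1+\log L)^\beta$ with $\alpha>0$ and $\beta\ge0$. Put $k=\alpha+1$. For an integer $j\ge k$, apply (6) at index $j$ with $L=j/k$. Bernoulli's inequality $1-k/j\le(1-1/j)^k$ gives

$$
j^ku_j-(j-1)^ku_{j-1}\le k\,j^{\alpha}\,\psi(j/k)\lesssim(1+\log j)^\beta .
$$

For $1\le j<k$, the left side is at most $k^kB$. Summing over $1\le j\le n$ and dividing by $n^k$ yields

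$$
u_n\lesssim n^{-\alpha}(1+\log n)^\beta .
$$

In the fourth row, iterate (6) $n$ times with the fixed value $L=n^{d/(d+1)}$. This gives

$$
u_n\le Be^{-n/L}+\psi(L)\lesssim\exp\{-2c\,n^{1/(d+1)}\},\qquad c=\tfrac12\min(1,b).
$$

Replacing $n$ by $n+1$ changes each of these bounds by at most a constant factor. Thus, for all $n\ge1$,

$$
\sqrt{u_n}\lesssim\mathscr O^+(n),\qquad\text{and}\qquad\sqrt{u_n}\lesssim\mathscr O_c^0(n)\ \text{ if }\varsigma^2=0. \tag{11}
$$

**Part (a).** Take $n=\lceil qT\rceil$, so that $\{N_T<n\}=\{N_T<qT\}$. By (3) and (7),

$$
\mathbb E\,\mathrm{TV}(\bar\pi_T,\pi)\le\sqrt{u_n}+\{B\,\mathbb P(N_T<qT)\}^{1/2}.
$$

Since $q(T+1)\le n+1\le T+1$, (11) gives (8) and its noiseless version, with $c_q=c\,q^{1/(d+1)}$.

**Part (b).** Choose $q\in(0,1)$ so small that $\mathbb P(\liminf_TN_T/T\le q)<\delta^2/B$. By Fatou's lemma,

$$
\limsup_{T\to\infty}\mathbb P(N_T<qT)\le\mathbb P(N_T<qT\text{ for infinitely many }T)<\delta^2/B .
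$$

The last term of (8) is therefore at most $\delta$ for all large $T$. This proves (9) and its noiseless version.

**Conditioning on $\mathcal D_0$.** Keep $\phi_j$, $\rho_m$, and $\tau_m$ as defined from the prior, and read all other expectations conditionally on $\mathcal D_0$. Only the bound $\mathbb E\,p(\theta)\le A$ changes. The Gaussian variable $f(\theta)-\bar f$ now has mean at most $2\|\mu_0\|_\infty$, and its variance is still at most $4B$. The proof therefore applies with $A\exp(2\|\mu_0\|_\infty)$ in place of $A$. $\blacksquare$
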